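# The Price of Precision for Quantum Enumeration Speedups

Claude

*Autonomous unpublished manuscript*

### Tight Communication and Memory Bounds for Evaluating the Guessing-Moment Exponent

## Abstract

Schubert et al. [1] evaluate the exponent $s=\ln\mathbb E[G]/\ln\mathbb E[\sqrt G]$, which compares classical and quantum key guessing under product advice. Their cost for a certified precision $\delta$ is linear in $1/\delta$. We ask how far this can be improved.

We first measure the data that an algorithm must move between the marginals. Already for two coordinates with sufficiently large alphabets, certified evaluation needs $\Omega(\delta^{-1/2})$ bits, randomized evaluation needs $\Omega(\delta^{-2/5})$ bits, and quantum evaluation needs $\Omega(\delta^{-1/3})$ qubits. These bounds are unconditional.

All three exponents are attained for every product advice with $\ln\mathbb E[\sqrt G]\ge1/4$. Our algorithms meet them in communication and in time per input symbol, up to factors polynomial in $\log(1/\delta)$ and in the bit length of a key probability. The quantum time bound assumes quantum access to classical tables. The randomized algorithm can also run in two passes with memory of the same, optimal, order.

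For unrestricted running time our lower bounds are weaker. On binary advice, evaluation in time polynomial in $\log(1/\delta)$ would solve all of #P, and the exponential-time hypothesis excludes a cost of $\delta^{-o(1)}$. On general alphabets, an exponent below $1/4$ would beat meet-in-the-middle for $2k$-SUM with large $k$.

## 1 Introduction

An attacker who has learned a distribution $P$ on a secret key tests the likeliest candidates first. If $G$ is the position of the secret in that order, the classical cost is $\mathbb E[G]$ and the quantum cost is $\Theta(\mathbb E[\sqrt G])$ [2]. The ratio $s$ of the logarithms of these two moments measures the quantum advantage, and skewed advice pushes it well above $2$ [3].

Schubert et al. [1] made $s$ computable when $P$ is a product of $m$ marginals. They round the log-probabilities to a grid of width $\eta$, convolve the resulting tables, and certify the error. For bounded alphabets, and under the hypotheses of their scaling law, precision $\delta$ costs $\widetilde O(m\,C(s)/\delta)$, where $C(s)$ is a conditioning factor. They observe errors that shrink faster than $\eta$, and they use extrapolation in some experiments. This leaves open how small the tables could be, and whether the certificate itself has a cost.

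Both answers come from near-ties between keys. We construct two marginals with $q$ unlikely symbols each, such that a single near-tie changes $s$ by about $q^{-3}$. There are $\Theta(q)$ such ties, and each depends on both marginals. Their joint effect is of order $q^{-2}$ in the worst case and $q^{-5/2}$ typically. The three scales $q^{-2}$, $q^{-5/2}$ and $q^{-3}$ are exactly those at which certified, randomized and quantum algorithms must exchange $\Omega(q)$ bits or qubits.

**Contributions and roadmap.** Section 2 fixes the model. Section 3 proves the three lower bounds (Theorem 3.1). Section 4 attains them with one construction, which writes each moment as an explicit value plus the mean of a small random variable (Theorem 4.1). It also determines the memory needed with a constant number of passes (Corollary 4.4). Section 5 bounds the running time of arbitrary algorithms (Theorem 5.1). The appendices contain one technical estimate and the implementation details.

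**Related work.** The closest result is due to Gopalan et al. [5]. They show that two parties holding the laws of $X$ and $Y$ on an interval need $\widetilde\Theta(\varepsilon^{-2/5})$ bits to estimate $\mathbb E|X-Y|$ within $\varepsilon$. The exponent $2/5$, and the use of Gap-Hamming [6] to obtain it, are theirs. The one-way exponent $1/2$ appears for one-dimensional hinge losses in [7]. In our problem all pairs of symbols compete with all other pairs, the moment $\mathbb E[\sqrt G]$ is nonlinear, and the algorithm must handle $m$ coordinates without listing the keys.

Our tables combine two known devices: rounding by cumulative counts, from knapsack counting [8], and mass-preserving merging [9, 10]. Correcting a deterministic approximation by sampling is classical in numerical integration, where twice differentiable univariate integrands give the same three exponents [11]. Our #P-hardness result parallels the one for total variation distance [12].

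In side-channel evaluation, histogram convolution goes back to Glowacz et al. [13]. Kotukh [14] has since added depth limits to the quantum cost model. We know of no earlier lower bound on the cost of evaluating $s$.

## 2 Setup and the cost of an engine

**The guessing problem.** The advice is $P=\prod_{i=1}^m p_i$. Coordinate $i$ has $b_i\ge2$ symbols, and $p_i$ is given by positive integer weights with sum $T_i$. Put $N=\prod_i b_i$ and $B_{\rm in}=\sum_i b_i$. The surprisal of a key is $S(x)=\sum_i s_i(x_i)$, where $s_i=-\ln p_i$. For a likelihood order $G$ and $\rho\in\{\frac12,1\}$, write
$$M_\rho=\mathbb E_P[G^\rho],\qquad f(\rho)=\ln M_\rho,\qquad s=f(1)/f(\tfrac12).$$

We use the layer-cake identity. If $w_1\ge w_2\ge\dots\ge0$ is a finite sequence and $n(w)=\#\{r:w_r>w\}$, then
$$\sum_r w_rc_r=\int_0^\infty\sum_{r\le n(w)}c_r\,dw.\tag{1}$$

**Standing assumptions.**

- *(i)* The number $m$ and a bound $L\ge\sum_i\ln T_i$ are known. Thus $0\le S\le L$, $\ln N\le L$ and $m=O(L)$.
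- *(ii)* $f(\frac12)\ge\frac14$. This holds whenever no key has probability above $1/3$.

It follows that $s\le4L$. Errors of at most $\varepsilon\le\frac18$ in $f(1)$ and $f(\frac12)$ therefore change $s$ by at most $8(1+4L)\varepsilon$. The notation $O^*$ hides factors polynomial in $L$ and $\log(1/\delta)$.

**Cost model.** An *engine* is a protocol among $m$ parties, where party $i$ holds $p_i$ and one party outputs $\widehat s$. Its *traffic* is the total number of bits or qubits sent. We consider four kinds and attach an exponent $\gamma$ to each.

| kind | requirement | $\gamma$ |
|---|---|---|
| certified | classical; error at most $\delta$ on every run; traffic counted in expectation | $1/2$ |
| randomized | classical; error at most $\delta$ with probability at least $2/3$ | $2/5$ |
| one-way | randomized; messages go only from party $i$ to party $i+1$; party $m$ outputs | $1/2$ |
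| quantum | quantum messages; error at most $\delta$ with probability at least $2/3$ | $1/3$ |

The lower bounds allow unlimited local computation, shared randomness and, in the quantum case, shared entanglement. Any method that summarizes the marginals and then merges the summaries is an engine, whatever its grid and however often it refines. In exact arithmetic, the binned algorithm of [1] is of this form.

## 3 The lower bounds

**Theorem 3.1 (traffic).** *Let $b$ and $1/\delta$ be sufficiently large. Consider an engine of any of the four kinds that works for all two-coordinate advice with at most $b$ symbols per coordinate, weights at most $b^3$, and $f(\frac12)\ge\frac14$. Its worst-case traffic is*
$$\Omega\big(\min\{b,\delta^{-\gamma}\}\big).$$
*The hard instances have $s=O(1)$ and $L=O(\log(1/\delta))$. The same bounds hold for estimating $f(1)$ alone.*

### 3.1 The hard advice

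Let $q\ge3$ and $1\le n\le q/2$, and put $h=q^3$ and $\theta=n/q$. Alice and Bob hold $\xi,\zeta\in\{0,1\}^n$, indexed from $0$ and padded with zeros to length $q$. Each marginal has two *heavy* symbols of weight $h$ and $q$ *light* symbols. The light weights of Alice and Bob are
$$u_j=2(q+j)+\xi_j,\qquad v_j=2(q+j)+\zeta_j\qquad(0\le j<q),$$
which lie in $[2q,4q)$. The keys form three consecutive bands of the likelihood order:

- a top band of four keys of weight $h^2$;
- a middle band with two keys of each weight $hu_j$ and two of each weight $hv_j$;
- a bottom band with the $q^2$ weights $u_jv_k$.

Put $T=T_1T_2=\Theta(h^2)$ and $V_\rho(\xi,\zeta)=TM_\rho$. Each band contributes $O(h^2)$ to $V_1$, so $M_1=O(1)$. No key has probability above $1/4$, so $M_{1/2}\ge3/2$. Hence assumption (ii) holds and $s=O(1)$.

Let $\kappa=\sum_{j<n}(2\xi_j-1)(2\zeta_j-1)$ be the correlation of the inputs. Norms in this section refer to independent uniform $\xi$ and $\zeta$.

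**Lemma 3.2 (separating the marginals).** *There are functions $A_\rho,B_\rho$ such that*
$$V_1=A_1(\xi)+B_1(\zeta)+h\kappa+\mathcal E_1,\qquad V_{1/2}=A_{1/2}(\xi)+B_{1/2}(\zeta)+\mathcal E_{1/2},$$
*where $\|\mathcal E_\rho\|_2=O(\sqrt\theta\,h)$ and $\|\mathcal E_\rho\|_\infty=O(\sqrt\theta\,nh)$.*

*Proof.* Take $A_\rho=\mathbb E_\zeta V_\rho$ and $B_\rho=\mathbb E_\xi V_\rho-\mathbb EV_\rho$. What remains is the *interaction*
$$\mathcal IV=V-\mathbb E_\xi V-\mathbb E_\zeta V+\mathbb EV,$$
which we compute band by band. The top band is constant.

In the middle band, the four keys with index $j$ occupy the ranks $r+1,\dots,r+4$, where $r=4(q-j)$. Their contribution is a fixed multiple of $u_j+v_j$ plus $hg_j\min(u_j,v_j)$, where
$$g_j=(r+3)^\rho+(r+4)^\rho-(r+1)^\rho-(r+2)^\rho .$$
Since $\min(u_j,v_j)=2(q+j)+\xi_j\zeta_j$, the interaction of this band is
$$\frac h4\sum_{j<n}g_j(2\xi_j-1)(2\zeta_j-1).$$
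For $\rho=1$ this equals $h\kappa$. For $\rho=\frac12$ we have $r\ge2q$, hence $g_j\le\sqrt{2/q}$. Its $2$-norm is then $O(h\sqrt{n/q})$ and its maximum is $O(hn/\sqrt q)$.

Let $V'$ be the contribution of the bottom band. Write $\partial_{jk}$ for the mixed difference in the bits $\xi_j$ and $\zeta_k$. Appendix A shows that
$$|\partial_{jk}V'|=O(q^2)\tag{2}$$
for both values of $\rho$ and all settings of the other bits. The function $\mathcal IV'$ consists of the Walsh terms that involve at least one bit of each party. Parseval's identity therefore gives
$$\|\mathcal IV'\|_2^2\le\sum_{j,k<n}\|\partial_{jk}V'\|_2^2=O(n^2q^4)=O(\theta^2h^2).$$
Also, $\mathcal IV'(\xi,\zeta)$ is the mean of $V'(\xi,\zeta)-V'(\xi',\zeta)-V'(\xi,\zeta')+V'(\xi',\zeta')$ over $\xi',\zeta'$. This expression telescopes into at most $n^2$ mixed differences, so $\|\mathcal IV'\|_\infty=O(n^2q^2)=O(\theta nh)$. ∎

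**Lemma 3.3 (decoding).** *From an estimate of $s$ or of $f(1)$ within $\delta$, and $O(\log q)$ further bits, the parties obtain $\widehat\kappa$ with*
$$|\widehat\kappa-\kappa|\le O(q^3\delta)+\mathcal N(\xi,\zeta),$$
*where $\|\mathcal N\|_2=O(\sqrt\theta)$ and $\|\mathcal N\|_\infty=O(\sqrt\theta\,n)$.*

*Proof.* The parties exchange $T_1$, $T_2$ and the values $A_\rho,B_\rho$, rounded to integers. We have $V_1=T\,(V_{1/2}/T)^s$. Both $V_{1/2}/T$ and $s$ lie in fixed bounded intervals, on which this power is Lipschitz.

Substitute $(A_{1/2}+B_{1/2})/T$ and $\widehat s$, clipped to those intervals. This gives $\widehat V_1$ with
$$|\widehat V_1-V_1|=O\big(h^2\delta+|\mathcal E_{1/2}|+1\big).\tag{3}$$
An estimate of $f(1)$ gives (3) directly. Output $\widehat\kappa=(\widehat V_1-A_1-B_1)/h$ and apply Lemma 3.2. ∎

### 3.2 Proof of Theorem 3.1

We use two known results.

- **Gap-Hamming under the uniform distribution [6].** There is a constant $\varepsilon_0>0$ with the following property. Suppose a classical protocol must find the sign of $\kappa$ whenever $|\kappa|\ge2\sqrt n$, and it errs with probability at most $\varepsilon_0$ on uniform inputs. Then it sends $\Omega(n)$ bits.
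- **Inner product [15].** A bounded-error quantum protocol for $\sum_j\xi_j\zeta_j \bmod 2$ sends $\Omega(n)$ qubits, even with shared entanglement.

Fix a small constant $\theta_0$, and then a constant $c$ that is small in terms of $\theta_0$. Take
$$q=\min\{b-2,\lfloor c\,\delta^{-\gamma}\rfloor\},\qquad n=\lfloor\theta_0q\rfloor .$$
Then $q^3\delta\le c^{1/\gamma}q^{3-1/\gamma}$. For $\gamma=\frac12,\frac25,\frac13$ this is an arbitrarily small multiple of $n$, $\sqrt n$ and $1$, respectively. It suffices to prove a bound of $\Omega(n)$ for the engine together with its decoding. A median of constantly many runs makes the failure probability as small as needed.

*Certified engines.* Here $|\widehat\kappa-\kappa|\le n/5$ always. Append $\widehat\kappa$ to the transcript. By the Gilbert–Varshamov bound, there is a code with $2^{\Omega(n)}$ words whose pairwise correlations are at most $n/2$. Fix the coins so that the average traffic over the pairs $(\xi,\xi)$ from this code is at most its expectation.

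If $(\xi,\xi)$ and $(\xi',\xi')$ had the same transcript for distinct codewords, then so would $(\xi,\xi')$. One value of $\widehat\kappa$ would be within $n/5$ both of $n$ and of a number at most $n/2$, which is impossible. So the transcripts are distinct, and their average length is $\Omega(n)$.

*Randomized engines.* By Chebyshev's inequality, $|\widehat\kappa-\kappa|\le\sqrt n$ with probability at least $1-\varepsilon_0$ on uniform inputs. This solves Gap-Hamming.

*Quantum engines.* Likewise, $|\widehat\kappa-\kappa|<\frac12$ with probability at least $2/3$ on uniform inputs. The totals $T_1,T_2$ reveal the Hamming weights of $\xi$ and $\zeta$, so the parties learn $\sum_j\xi_j\zeta_j$.

For worst-case inputs, they first add independent public random strings modulo $2$. They then correct the parity with one bit each. This computes the inner product.

*One-way engines.* Let Alice now use all $q$ bits. Bob is given an index $k$ and the bits $\xi_0,\dots,\xi_{k-1}$. He gives all his $q$ light symbols the weight $v=2(q+k)+1$.

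The bottom band contributes $v$ times a function of $\xi$. In the middle band, Bob's $2q$ keys occupy ranks determined by $k$. They push Alice's keys with $j\le k$ back by $2q$ places and leave her other keys in place. Hence
$$V_\rho=A'_\rho(\xi)+vA''_\rho(\xi)+B'_\rho(k)+h\sum_{j\le k}g'_ju_j,$$
with known coefficients: $g'_j=4q$ for $\rho=1$, and $0\le g'_j\le2\sqrt{2q}$ for $\rho=\frac12$.

Alice appends $T_1,A'_\rho,A''_\rho$ to her message, using $O(\log q)$ bits. Bob then knows each $V_\rho$, within $1$, except for the term $hg'_k\xi_k$. As in (3), he finds $V_1$ within $O(h^2\delta+h\sqrt q)$. This is less than $hq$, so he recovers $\xi_k$ with probability at least $2/3$.

Let $\Pi$ be Alice's message, for uniform $\xi$. Conditionally on the shared coins, the chain rule and Fano's inequality give
$$I(\xi;\Pi)=\sum_kI(\xi_k;\Pi\mid\xi_{<k})=\Omega(q).$$
So the message has $\Omega(q)$ bits. ∎

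**Remark 3.4 (extrapolation).** The binned count and mass laws of [1] at width $\eta$ take $O(L^2/\eta)$ bits per marginal. By Theorem 3.1, every estimator computed from them has error $\Omega(\eta^2/\log^4(1/\eta))$ on some two-coordinate advice. The same holds for any combination of constantly many widths of order $\eta$, such as Richardson extrapolation.

## 4 The matching engine

**Theorem 4.1 (precision and cost).** *Under the standing assumptions, there is an engine of each kind with traffic $O^*(\delta^{-\gamma})$ and total running time $O^*(B_{\rm in}\delta^{-\gamma})$. The quantum time bound assumes quantum random access to classical tables.*

Sending all the weights has traffic $O^*(\max_i b_i)$. Both terms of the minimum in Theorem 3.1 are therefore attained.

### 4.1 Compressed tables

A *table* is a finite measure $\mu$ on $[0,L]$ whose atoms have positive integer *counts*, with total at most $N$. An atom at $t$ with count $k$ has *probability* $ke^{-t}$. Put
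$$R_\mu(t)=\mu\big((-\infty,t]\big),\qquad (\mathcal Dg)(t)=\int_0^\infty e^{-u}g(t+u)\,du .$$
Call $\mu$ and $\mu'$ *$\eta$-close* if $E=R_\mu-R_{\mu'}$ satisfies, pointwise,
$$|E|\le\eta\min(R_\mu,R_{\mu'}),\qquad|\mathcal DE|\le\eta^2\min(R_\mu,R_{\mu'}).\tag{4}$$

**Lemma 4.2 (compression).** *Let $0<\eta\le1$. One scan of a sorted table produces an $\eta$-close table with $O(L/\eta)$ atoms and the same total count.*

*Proof.* Group the atoms from left to right. Start a group with the next atom, and let $k_0$ be the total count to its left. Extend the group as long as its width stays at most $\ln(1+\eta)$ and its count stays at most $\eta k_0$. Replace each group by one atom with the same count and the same probability. This atom lies within the group's span.

Over two consecutive groups, either the position advances by more than $\ln(1+\eta)$ or the cumulative count grows by a factor $1+\eta$. So there are $O((L+\ln N)/\eta)$ groups.

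Singleton groups are unchanged, and $E$ vanishes outside the spans of the other groups. On such a span $[t_0,t_1)$ we have $|E|\le\eta k_0$ and $R_\mu,R_{\mu'}\ge k_0$. Because probability is preserved, $\int_{t_0}^{t_1}e^{-t}E(t)\,dt=0$. Thus $\mathcal DE$ also vanishes outside the spans, and $|\mathcal DE|\le(t_1-t_0)\eta k_0\le\eta^2k_0$ inside. ∎

Let $\nu_i$ place count $1$ at $s_i(a)$ for each symbol $a$, and let $\nu_{>i}=\nu_{i+1}*\dots*\nu_m$. Let $\mu_0$ be a unit atom at $0$, and let $\mu_i$ be the compression of $\mu_{i-1}*\nu_i$. Define
$$E_i=R_{\mu_{i-1}*\nu_i}-R_{\mu_i},\qquad H_i=R_{\mu_i}*\nu_{>i}.$$
Then $R:=H_0$ counts the keys of surprisal at most $t$, and $\widehat R:=H_m$ is its computed approximation. Put $\Phi(k)=\sum_{r\le k}r^\rho$. By (1),
$$M_\rho=\int_0^\infty e^{-t}\Phi(R(t))\,dt .$$
Define $\widehat M_\rho$ by the same formula with $\widehat R$. It is a sum over the atoms of $\mu_m$.

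### 4.2 The random correction

As in [1], we tilt by $\alpha=1/(1+\rho)$. Put $Z_i=\sum_ap_i(a)^\alpha$, $Z=\prod_iZ_i$ and $\Gamma=LZ^{1+\rho}$. Write $Z_{\le i}$ and $Z_{>i}$ for the partial products. Arıkan's inequality [4] states that $M_\rho\ge Z^{1+\rho}/(1+\ln N)^\rho$, so
$$\Gamma=O(L^2M_\rho).\tag{5}$$

**Proposition 4.3 (correction).** *Let $m\eta\le1/3$. There is a random variable $X$, sampled with $O(m)$ draws and table look-ups, such that*
$$M_\rho=\widehat M_\rho+\mathbb EX+O\big((m\eta)^3\Gamma\big),\qquad\|X\|_2=O\big((m\eta)^2\Gamma\big).$$

*Proof.* By (4), consecutive functions $H_i$ agree within a factor $1+\eta$. So all of them agree within $(1+\eta)^m\le3/2$. The difference $\Delta=R-\widehat R$ vanishes outside $[0,L]$ and satisfies
$$\Delta=\sum_iE_i*\nu_{>i},\qquad|\Delta|\le\tfrac32m\eta\,\widehat R\le\tfrac12\widehat R.\tag{6}$$
The same comparison for the first $i$ coordinates, followed by Markov's inequality, gives
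$$R_{\mu_i}(t)\le\tfrac32Z_{\le i}\,e^{\alpha t}.\tag{7}$$

*Expansion.* Put $\phi(k)=k^\rho+\frac\rho2k^{\rho-1}$ for $k\ge1$, and $\phi(0)=0$. This function is increasing. For integers $k\ge1$ and $|d|\le k/2$, expanding each summand $r^\rho$ around $k$ gives
$$\Phi(k+d)=\Phi(k)+\phi(k)d+\tfrac\rho2k^{\rho-1}d^2+O(k^{\rho-2}|d|^3).$$
By (7), $e^{-t}\widehat R^{1+\rho}=O(Z^{1+\rho})$. Together with (6), this yields
$$M_\rho-\widehat M_\rho=\int_0^Le^{-t}\phi(\widehat R)\Delta\,dt+\frac\rho2\int_0^Le^{-t}\widehat R^{\rho-1}\Delta^2\,dt+O\big((m\eta)^3\Gamma\big).\tag{8}$$
Wherever $\widehat R=0$, these integrands and the estimators below are read as zero.

*Pointwise estimators.* Draw a key $x$ with independent coordinates $x_i\sim p_i^\alpha/Z_i$. Put $Y_i=\sum_{j>i}s_j(x_j)$ and $W_i=Z_{>i}e^{\alpha Y_i}$. For every function $g$,
$$(g*\nu_{>i})(t)=\mathbb E[W_i\,g(t-Y_i)].$$
The operator $\mathcal D$ commutes with shifts. Therefore
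$$\widetilde\Delta(t)=\sum_iW_iE_i(t-Y_i),\qquad\widetilde D(t)=\sum_iW_i(\mathcal DE_i)(t-Y_i)$$
have means $\Delta(t)$ and $(\mathcal D\Delta)(t)$.

Let $U_i=W_iR_{\mu_i}(t-Y_i)$. By (7), $0\le U_i\le\frac32Ze^{\alpha t}$, and also $\mathbb EU_i=H_i(t)\le\frac32\widehat R(t)$. Multiplying these bounds controls $\mathbb EU_i^2$, and (4) gives
$$|\widetilde D(t)|\le\tfrac32m\eta^2Ze^{\alpha t},\qquad\mathbb E\big[\widetilde\Delta(t)^2\big]\le\tfrac94(m\eta)^2Ze^{\alpha t}\widehat R(t).\tag{9}$$

*The linear term.* Let $J(z)>0$ be the jump of $\phi(\widehat R)$ at an atom $z$ of $\mu_m$. The first integral in (8) equals $\sum_zJ(z)e^{-z}(\mathcal D\Delta)(z)$. Integration by parts and (7) give
$$\Lambda:=\sum_zJ(z)e^{-\alpha\rho z}=e^{-\alpha\rho L}\phi(\widehat R(L))+\alpha\rho\int_0^Le^{-\alpha\rho t}\phi(\widehat R)\,dt=O(LZ^\rho).$$
Draw $z$ with probability $J(z)e^{-\alpha\rho z}/\Lambda$, and put $X_1=\Lambda e^{-\alpha z}\widetilde D(z)$. Since $\alpha+\alpha\rho=1$, the mean of $X_1$ is the first integral. By (9), $|X_1|=O(m\eta^2\Gamma)$.

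*The quadratic term.* Draw $t$ uniformly from $[0,L]$. With two independent copies $\widetilde\Delta,\widetilde\Delta'$, put
$$X_2=\tfrac\rho2Le^{-t}\widehat R(t)^{\rho-1}\widetilde\Delta(t)\widetilde\Delta'(t).$$
Its mean is the second integral in (8). By (9) and (7), its $2$-norm conditional on $t$ is
$$O\big(L(m\eta)^2Ze^{-\alpha\rho t}\widehat R(t)^\rho\big)=O\big((m\eta)^2\Gamma\big).$$
Take $X=X_1+X_2$. ∎

### 4.3 Assembly

---

**Algorithm 1 — Corrected evaluation**

*Input:* the marginals, a precision $\delta$, and $\gamma\in\{\frac12,\frac25,\frac13\}$.

1. Put $\varepsilon=c\delta/L$, for a small absolute constant $c$. Choose a power of two $\eta=\Theta(c\varepsilon^\gamma/(mL))$.
2. Build $\mu_1,\dots,\mu_m$, and evaluate $\widehat M_1$ and $\widehat M_{1/2}$.
3. For each $\rho$, add an estimate of $\mathbb EX$:
   - zero, if $\gamma=\frac12$;
   - the average of $\lceil\varepsilon^{-2/5}\rceil$ samples, if $\gamma=\frac25$;
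   - the result of quantum mean estimation, if $\gamma=\frac13$.
4. Output the ratio of the logarithms of the two corrected moments.

---

*Proof of Theorem 4.1.* By (5), $\|X\|_2=O(c^2\varepsilon^{2\gamma}M_\rho)$. Since $3\gamma\ge1$, the cubic remainder is $O(c^3\varepsilon M_\rho)$.

For $\gamma=\frac12$, dropping $\mathbb EX$ causes relative error $O(c^2\varepsilon)$, deterministically. For $\gamma=\frac25$, the sample average has relative standard deviation $O(c^2\varepsilon^{4/5}\varepsilon^{1/5})=O(c^2\varepsilon)$.

For $\gamma=\frac13$ we use quantum mean estimation [16]. Given a variance bound $\sigma^2$, it estimates a mean within $\sigma/k$, with any fixed success probability below $1$, using $\widetilde O(k)$ coherent runs of the sampler and its inverse. Taking $k=\lceil\varepsilon^{-1/3}\rceil$ again gives relative error $O(c^2\varepsilon)$. In all three cases, Section 2 gives $|\widehat s-s|\le\delta$ with the required probability.

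Step 2 is a forward sweep, in which party $i$ receives $\mu_{i-1}$ and sends $\mu_i$. It sorts $O(b_iL/\eta)$ atoms and keeps their prefix sums, so that $E_i$ and $\mathcal DE_i$ can be evaluated by binary search. This takes traffic $O^*(1/\eta)$ and time $O^*(B_{\rm in}/\eta)$. For $\gamma=\frac12$ nothing more is sent, so that engine is both certified and one-way.

A sample is a backward sweep. Party $m$ draws $z$ and $t$. Each party adds its terms to the three estimators, draws its symbols, and passes on the updated sums and the values $Y_i,W_i$. This costs $O^*(1)$ in traffic and time.

The quantum engine runs the sweep coherently, as in [17]. The reflection about the all-zero state costs $O(m)$ further qubits of traffic. Appendix B treats finite precision. ∎

**Corollary 4.4 (memory).** *Suppose the weights arrive as a stream, one marginal after another, and the standing assumptions hold. Then $s$ can be computed within $\delta$ by a deterministic one-pass algorithm with memory $O^*(\delta^{-1/2})$, and by a randomized two-pass algorithm with memory $O^*(\delta^{-2/5})$.*

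*Conversely, for unrestricted alphabet sizes and $L=O(\log(1/\delta))$, every classical $p$-pass algorithm needs $\Omega(\delta^{-2/5}/p)$ bits. It needs $\Omega(\delta^{-1/2}/p)$ bits if it is certified or if $p=1$.*

*Proof.* Passing the memory contents between the parties turns a streaming algorithm into an engine, so Theorem 3.1 gives the lower bounds. The algorithms are in Appendix B. ∎

## 5 Lower bounds on running time

A short input can simply be transmitted, so traffic says little when alphabets are small. In that case the obstacle is computational.

**Theorem 5.1 (time).**

- *(i) Computing $s$ within $\delta$, with $\delta$ written in binary, is #P-hard under Turing reductions, even for binary advice.*
- *(ii) Assume the exponential-time hypothesis for randomized algorithms. Then there is $c>0$ such that no randomized algorithm evaluates $s$ on binary advice in time $\mathrm{poly}(B_{\rm in},L)\,\delta^{-c}$.*
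- *(iii) Suppose some algorithm has running time $\mathrm{poly}(B_{\rm in},L)\,\delta^{-c}$ on general alphabets. Then, for every fixed $k$, the $2k$-SUM problem on lists of $n$ integers from $[0,n^{2k}]$ can be solved in time $n^{4ck+O(1)}$, where the $O(1)$ is independent of $k$.*

For $c<1/4$ and large $k$, part (iii) would beat the meet-in-the-middle time $\widetilde O(n^k)$. We state it only as a reduction, since the related hypothesis for an odd number of lists has recently been refuted [18].

The first step extracts the numerator of $s$ from the ratio.

**Lemma 5.2 (isolating the classical moment).** *Let $P$ be any product advice. Then $M_1$ can be found within relative error $\varepsilon$ from two evaluations of $s$ at precision $\varepsilon/\ell^{O(1)}$, where $\ell=O(L+\log(1/\varepsilon))$. Both are made on $P$ with $O(\ell)$ uniform bits appended.*

*Proof.* Let $\bar G=G-U$, with $U$ independent and uniform on $(0,1)$. Put $a=\ln\mathbb E\bar G$ and $d=\ln\mathbb E\sqrt{\bar G}$. Both are $O(L)$ in absolute value.

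The density of $\bar G$ is nonincreasing, so $\bar G$ is uniform on $(0,Y)$ for some random $Y$. Hence $\mathbb E\bar G=\frac12\mathbb EY$ and $\mathbb E\sqrt{\bar G}\le\frac23\sqrt{\mathbb EY}$. It follows that $a-2d\ge\ln\frac98$.

After $\ell$ uniform bits are appended, the rank is distributed as $\lceil2^\ell\bar G\rceil$. Take $\ell$ to be a large multiple of $L+\log(1/\varepsilon)$. The new exponent satisfies
$$s_\ell-2=\frac{a-2d}{d+\frac\ell2\ln2}+O(2^{-\ell/2}).$$
The main term is $\Omega(1/\ell)$. Its reciprocal is affine in the number of appended bits, with slope between $\Omega(1/\ell)$ and $O(1)$. So $s_\ell$ and $s_{2\ell}$ determine $a$ and $d$, with errors amplified by at most $\ell^{O(1)}$. Finally, $M_1=e^a+\frac12$. ∎

**Lemma 5.3 (counting ties).** *Give each symbol a nonnegative integer label, and let $A(x)\in[0,W]$ be the sum of the labels of a key, where $W\ge1$. For an integer $t\in[0,W]$, let $C_t$ count the pairs of keys with $A(x)-A(x')=t$.*

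*Three evaluations of $M_1$ with one extra binary coordinate decide whether $C_t>0$, if their relative error is a small constant times $1/(N^2W)$. They determine $C_t$ if it is a small constant times $1/(N^4W)$. The weights used have $O(\log(NW))$ bits.*

*Proof.* Every advice satisfies
$$2M_1-1=\sum_{x,x'}\min(P(x),P(x')).$$
Let $0<\tau\le1/W$, and give each key $x$ the product weight $e^{\tau A(x)}$. Append a coordinate with weights $1$ and $z$. The unnormalized sum of minima, call it $F(z)$, is an affine function of $z$ plus
$$2\sum_{x,x'}\min\big(e^{\tau A(x)},\,ze^{\tau A(x')}\big).$$
So $F$ is piecewise linear, with breaks only at integer powers of $e^\tau$. At $z=e^{\tau t}$ its slope drops by an amount between $2C_t$ and $2C_te^{\tau W}$.

Evaluate $F$ at $e^{\tau(t-1)}$, $e^{\tau t}$ and $e^{\tau(t+1)}$. These points are $\Theta(\tau)$ apart, and $F=O(N^2)$ there. A relative error of a small constant times $\tau/N^2$ therefore gives the drop within $1/4$. Take $\tau=1/W$ to decide, and $\tau=1/(8N^2W)$ to count.

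The sum of minima is monotone and homogeneous in the key weights. We may therefore round all symbol weights to $O(\log(NW))$ bits. ∎

*Proof of Theorem 5.1.* Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $t_0$. Let $K=1+t_0+\sum_ia_i$. For each $i$, use two binary coordinates with labels $\{0,K5^i+a_i\}$ and $\{0,K5^i\}$. Put $t=t_0+K\sum_i5^i$.

For a pair of keys, let $e_i,e_i'\in\{-1,0,1\}$ be their differences in these coordinates. The equation $A(x)-A(x')=t$ reads
$$K\sum_i(e_i+e_i'-1)5^i=t_0-\sum_ie_ia_i .$$
The right side has absolute value below $K$, so both sides vanish. This forces $e_i+e_i'=1$ for all $i$, and hence $e_i\in\{0,1\}$. Thus $C_t$ is $2^n$ times the number of solutions. Counting these is #P-hard, so Lemmas 5.2 and 5.3 prove (i).

By sparsification [19] and the textbook reduction from 3-SAT, the hypothesis in (ii) requires time $2^{\Omega(n)}$ for Subset Sum with $n$ numbers of $O(n)$ bits. On such instances our reduction has $\delta=2^{-O(n)}$ and $L=O(n^2)$. This proves (ii).

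For (iii), let the lists be $\mathcal A_1,\mathcal B_1,\dots,\mathcal A_k,\mathcal B_k\subseteq[0,U]$, with $U=n^{2k}$ and target $t_0\in[0,2kU]$. Put $K=2kU+1$. Give coordinate $i$ the labels $K+U+a$ for $a\in\mathcal A_i$ and $U-a$ for $a\in\mathcal B_i$.

A difference of $t=kK+t_0$ forces $x$ to use only labels of the first type and $x'$ only labels of the second. So $C_t>0$ exactly when the instance has a solution. Here $N^2W=O_k(n^{4k})$, $B_{\rm in}=O_k(n)$ and $L=O_k(\log n)$, which gives the stated time. ∎

**Remark 5.4 (status of the bounds).** The matching bounds concern traffic and memory. Their hard instances need alphabets of size about $\delta^{-\gamma}$, and this is unavoidable for two coordinates. For running time, a gap remains between the exponent $2/5$ of Theorem 4.1 and the barrier at $1/4$. The polynomial factor in $m$ hidden in Theorem 4.1 is larger than that of [1], so the gain applies at high precision. Algorithm 1 has not been implemented.

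## 6 Conclusion

The linear dependence on $1/\delta$ in [1] is not optimal. Measured by the data moved between marginals of unrestricted size, the optimal exponent is $1/2$ with a certificate, $2/5$ with a small failure probability, and $1/3$ with quantum messages. Certification therefore costs a polynomial factor in traffic and memory. A classical engine can go below $1/2$ only by accepting a failure probability and returning to marginals it has already processed. The optimal exponent for running time remains open.

## A Proof of the mixed-difference bound

We prove (2). The bottom band starts after rank $4+4q$. Put $c_r=(4+4q+r)^\rho$ and $\Psi(k)=\sum_{r=1}^kc_r$. Then $0\le c_{r+1}-c_r\le1$, and $c_r=O(q^2)$ for $r\le q^2$.

Fix all bits except $\xi_j$ and $\zeta_k$. Let $n_{ab}(w)$ count the bottom keys of weight above $w$ when $(\xi_j,\zeta_k)=(a,b)$. By (1), the band then contributes $\int_0^{16q^2}\Psi(n_{ab}(w))\,dw$.

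Keys that share a light symbol have weights at least $2q$ apart. Raising that symbol's weight by $1$ moves each of them by less than $4q$. So at most two of them cross any threshold, and $0\le n_{ab}-n_{00}\le4$. It follows that
$$\Psi(n_{ab})=\Psi(n_{00})+c_{n_{00}}(n_{ab}-n_{00})+O(1).$$
With $g=n_{11}-n_{10}-n_{01}+n_{00}$, we obtain
$$\partial_{jk}V'=\int c_{n_{00}(w)}\,g(w)\,dw+O(q^2).$$

Only the key $(j,k)$ contributes to $g$. Let $u,v$ be its symbol weights when both bits are zero. Then $|g|\le2$, and $g$ is supported on $[uv,(u+1)(v+1))$, an interval of length below $8q$. Moreover,
$$\int g=(u+1)(v+1)-(u+1)v-u(v+1)+uv=1.$$

For each of Alice's light symbols, this interval contains at most four key weights. So $n_{00}$, and with it $c_{n_{00}}$, varies by at most $4q$ there. Comparing $c_{n_{00}}$ with its value at the left endpoint gives
$$\Big|\int c_{n_{00}}\,g\Big|\le O(q^2)+4q\cdot2\cdot8q=O(q^2).\qquad∎$$

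## B Finite precision and streaming

**Finite precision.** An atom of $\mu_i$ is stored as two integers: its count, and its probability multiplied by $T_1\cdots T_i$. Both are at most $e^L$, and convolution and compression keep them integral. The tables are therefore exact.

The quantity $e^{-t}(\mathcal DR_\mu)(t)$ equals $e^{-t}R_\mu(t)$ plus the total probability of the atoms beyond $t$. So prefix sums suffice for the look-ups. The sums $\Phi(k)$ are evaluated to polynomially many bits by the Euler–Maclaurin formula.

The variable $X$ is bounded by $e^{O(L)}$. For fixed discrete choices, it has $e^{O(L)}$ jumps as a function of $t$ and is $e^{O(L)}$-Lipschitz between them. Round the sampling probabilities, the number $e^{-t}$ and the remaining arithmetic to $O(L+\log(1/\varepsilon))$ bits. The look-ups then become exact comparisons of rationals. Both $\mathbb EX$ and $\|X\|_2$ change by an arbitrarily small multiple of $\varepsilon$, which is harmless because $M_\rho\ge1$.

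**The algorithms of Corollary 4.4.** The measure $\mu_{i-1}*\nu_i$ is a sum of $b_i$ shifted copies of $\mu_{i-1}$, one for each arriving symbol. Combine them by merge-and-reduce [20]: add them in a balanced binary tree, and compress at every node. The tree has at most $\ell=\lceil2L\rceil$ levels, and only one pending table per level is stored. The factor $1/T_i$ is a common shift, so it can be applied at the end.

Use the parameter $\eta'=\eta/(2\ell)$ at each node. The inequalities (4) are preserved under sums of tables. Over all levels, the cumulative counts therefore change by a factor of at most $(1+\eta')^\ell\le1+\eta$. The relative error under $\mathcal D$ is at most $\ell\eta'^2(1+\eta)\le\eta^2$.

The resulting table $\mu_i$ is thus $\eta$-close to $\mu_{i-1}*\nu_i$ and has the same total count, which is all that Proposition 4.3 uses. This gives the deterministic one-pass algorithm.

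For the randomized algorithm, store $\mu_0,\dots,\mu_m$. During the first pass, also draw all the tilted keys by weighted reservoir sampling. Then draw the values $z$ and $t$. This fixes $O^*(\delta^{-2/5})$ points at which the functions $E_i$ and $\mathcal DE_i$ are needed. The second pass accumulates
$$R_{\mu_{i-1}*\nu_i}(u)=\sum_aR_{\mu_{i-1}}(u-s_i(a))$$
and its $\mathcal D$-transform at those points, one symbol at a time. The memory used is $O^*(\delta^{-2/5})$. ∎
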